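# Equivalent Causal Graphs with Latent Confounders on Exchangeable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from many environments with independently varying mechanisms can identify a causal DAG if no confounder is hidden. We determine what remains identifiable when arbitrary latent variables are allowed. We lift a graph to two copies, one for each of two samples from the same environment, and condition on the copies separately. The separations of the lifted graph are characterized by asymmetric inducing walks, but the full law of the data reveals more. Our central result is a necessary and sufficient criterion, checkable in polynomial time, for one latent-variable model to contain another. It is the same for two samples as for infinitely many, and for binary as for continuous variables. Every equivalence class has a least element, and all its members have the same hypergraph of confounders. We describe the classes edge by edge and show that an open and dense set of processes identifies the least element. If the latent mechanisms are the same in all environments, every class consists of a single graph.

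## 1 Introduction & Related Work

Observational data often come in groups, such as patients within hospitals or pupils within schools. A common assumption is that the groups share a causal graph, while its mechanisms are drawn independently of one another in each group. Samples from one group are then exchangeable, and their dependence carries causal information. Guo et al. (2023) asked what the limits of structure identification are under this assumption. For fully observed systems they proved a causal de Finetti theorem and showed that conditional independences across samples identify the DAG. Guo et al. (2024) extended this to causal effects, again without latent confounders.

Several approaches address confounding in grouped data. Karlsson and Krijthe (2023) use a conditional independence across two samples to detect a confounder between a treatment and an outcome. Mameche et al. (2024) detect confounded variables from dependent mechanism shifts. Jaber et al. (2020) characterize equivalence under soft interventions, at the level of conditional independences and invariances. Xu et al. (2026) treat linear models observed in several domains.

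For a single environment, graphs can also be compared through the whole set of distributions they generate (Evans, 2016). Dai et al. (2026) characterize this equivalence for linear non-Gaussian models. Without parametric assumptions, the classification of Ansanelli et al. (2025) is complete for three observed variables and partial for four.

To our knowledge, two questions are open for exchangeable data with general latent variables: **(i)** which graphs have the same separations across samples, and **(ii)** which graphs generate the same laws, so that no method can distinguish them.

We answer both, starting from an idea of Kempf, Kilbertus and Manten (2026) for stochastic differential equations. They use a past and a future copy of every node and choose the conditioning sets in the two copies separately. Inseparability then corresponds to the asymmetric inducing walks of Manten et al. (2025). Following Mogensen and Hansen (2020), they describe each equivalence class through invariant sets of potential parents and siblings. We replace past and future by two samples from one environment, which answers (i). For (ii), we show that the two copies also reveal which nodes have access to a given latent source. This yields an inclusion criterion and potential parents for the full model.

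## 2 Exchangeable Data, Graphs and Separation

Let $\mathcal D$ be a DAG on $S=V\sqcup V_{lat}$, where only $V$ is observed. Samples $n=1,2,\dots$ from one environment are generated by

$$X_s^n=f_s\big(X^n_{\mathrm{pa}(s)},\theta_s,U_s^n\big),\qquad s\in S.\tag{1}$$

All $\theta_s$ and $U_s^n$ are independent, and the law of $U_s^n$ does not depend on $n$. The variable $\theta_s$ selects the mechanism of $s$ in this environment. Different environments are independent repetitions of (1).

All functions are measurable and all spaces are standard Borel. Each observed variable has a fixed state space $\mathcal X_v$ containing two points, named $0$ and $1$. Latent state spaces are unrestricted.

Given $\theta=(\theta_s)_s$, the vectors $X^n=(X^n_v)_{v\in V}$ are i.i.d. with some law $P_\theta$. Two samples have law $\mathbb E[P_\theta\otimes P_\theta]$. We identify the law of the infinite sequence with the law $\nu$ of $P_\theta$, its *mixing measure*.

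### 2.1 Basic Graph Terminology

Bidirected edges do not distinguish three pairwise confounders from one common confounder. We therefore use the graphs of Evans (2016).

**Definition 1 (mDAG).** An *mDAG* $\mathcal G=(V,\mathcal E,\mathcal B)$ consists of a DAG $(V,\mathcal E)$ and a family $\mathcal B$ of nonempty subsets of $V$, called *faces*. The family contains all singletons and is closed under taking nonempty subsets. Maximal faces are called *facets*.

We write $\mathcal G\subseteq\mathcal G'$ if $\mathcal E\subseteq\mathcal E'$ and $\mathcal B\subseteq\mathcal B'$. Parents in $\mathcal G$ and $\mathcal G'$ are denoted by $\mathrm{pa}$ and $\mathrm{pa}'$. Directed paths may be trivial, so the ancestor set $\mathrm{anc}(A)$ contains $A$.

**Definition 2 (Latent projection).** The *scope* of an observed node $s$ of $\mathcal D$ is $\{s\}$. The scope of a latent node $s$ is the set of $v\in V$ reached from $s$ by a directed path whose other nodes are latent. The *latent projection* of $\mathcal D$ has as faces the nonempty subsets of scopes. It contains $v\to w$ if $\mathcal D$ has a nontrivial directed path from $v$ to $w$ whose interior nodes are latent.

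**Definition 3 (Exchangeable model).** For $1\le N\le\infty$, the model $\mathcal M_N(\mathcal G)$ is the set of laws of $N$ samples generated by

$$X_v^n=f_v\big(X^n_{\mathrm{pa}(v)},(\theta_F,U_F^n)_{F\in\mathcal B:\,v\in F}\big),\qquad v\in V.\tag{2}$$

Again all $\theta_F,U_F^n$ are independent and the law of $U_F^n$ does not depend on $n$. We call $(\theta_F,(U_F^n)_n)$ the *source* at $F$, and (2) a *representation on $\mathcal G$*.

**Lemma 4.** If $\mathcal G$ is the latent projection of $\mathcal D$, the laws of $N$ observed samples generated by (1) are exactly the elements of $\mathcal M_N(\mathcal G)$.

**m-Separation.** In an acyclic directed mixed graph (ADMG), an interior node of a walk is a *collider* if both adjacent edges have an arrowhead at it. Two sets are *m-separated* given $Z$ if every path between them has a non-collider in $Z$ or a collider outside $\mathrm{anc}(Z)$ (Richardson, 2003). A *collider walk* is a nontrivial walk whose interior nodes are all colliders. A walk is *into* an endpoint if it has an arrowhead there.

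## 3 mDAGs on Exchangeable Data

**Lifted graph.** For finite $N$, the ADMG $\tilde{\mathcal G}_N$ has nodes $v_n$ for $v\in V$ and $n\le N$. It contains $v_n\to w_n$ whenever $v\to w$ is in $\mathcal G$. It contains $v_m\leftrightarrow w_n$ whenever these nodes are distinct and $\{v,w\}\in\mathcal B$, which includes the case $v=w$.

This is the ADMG obtained from (2) by marginalizing the sources, so m-separation in it implies conditional independence. Special cases appear in Guo et al. (2023) and Karlsson and Krijthe (2023).

**Asymmetric inducing walks.** For distinct nodes $a,b$ of an ADMG, an *inducing walk* is a collider walk between them that stays in $\mathrm{anc}(\{a,b\})$. We write $a\rightsquigarrow b$ if some inducing walk between them is into $b$. For nodes of $\mathcal G$, this notation refers to $\tilde{\mathcal G}_1$.

### 3.1 Separability in the Lifted Graph

The following is the analogue of the W-separation of Kempf et al. (2026).

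**Definition 5 (Cross-separation).** Let $A,B,C,D\subseteq V$ with $A\cap C=B\cap D=\emptyset$. We write $A\perp B\mid C,D$ if the copies $A_1$ and $B_2$ are m-separated given $C_1\cup D_2$ in $\tilde{\mathcal G}_2$.

**Proposition 6.** For distinct $v,w\in V$, we have $v\rightsquigarrow w$ if and only if there are no $C,D$ with $w\in C$ and $\{v\}\perp\{w\}\mid C,D$.

**Theorem 7 (Markov equivalence).** For mDAGs $\mathcal G,\mathcal G'$ on $V$, the following are equivalent:

i) They have the same cross-separations.

ii) They have the same relation $\rightsquigarrow$.

iii) $\tilde{\mathcal G}_N$ and $\tilde{\mathcal G}'_N$ have the same m-separations for every finite $N$.

This answers question (i). The proofs are in Appendix A.2.

### 3.2 Inclusion of Exchangeable Models

The models also obey inequalities. For a law $P$ of one sample and $w\in V$, put

$$\ell_w(P):=P(X_w\ne0,\ X_{\mathrm{pa}(w)}=0),\qquad r(P):=P(X\neq0),$$

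where $0$ also denotes the all-zero vector.

**Proposition 8.** Let $W\subseteq V$ have $m\ge2$ elements and not be a face of $\mathcal G$. Let $J_1,\dots,J_K$ be disjoint open intervals, and put

$$A_k:=\{P:\ r(P)\in J_k\text{ and }\ell_w(P)\in J_k\text{ for all }w\in W\}.$$

Then every $\nu\in\mathcal M_\infty(\mathcal G)$ satisfies

$$\sum_{k=1}^K\nu(A_k)^{1-1/m}\le1.\tag{3}$$

The quantities $\ell_w$ and $r$ bound the probability that $w$ is nonzero when its parents are set to zero, in the manner of Manski (1990). That probability depends only on the sources of $w$. Inequality (3) limits how closely these probabilities can move together across environments without a common source. It rests on the inequality of Finner (1992), which Renou et al. (2019) applied to networks. That perfect correlation requires a common ancestor was shown by Steudel and Ay (2015).

**Definition 9 (Reach).** Let $\mathcal G,\mathcal G'$ be mDAGs on $V$ and $F\in\mathcal B$. The *reach* $R(F)$ is the set of $w\in V$ for which some directed path in $\mathcal G$ from $F$ to $w$ contains no node of $\mathrm{pa}'(w)$.

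Trivial paths give $F\subseteq R(F)$, and $R$ is monotone in $F$.

**Theorem 10 (Inclusion).** Let $2\le N\le\infty$. Then $\mathcal M_N(\mathcal G)\subseteq\mathcal M_N(\mathcal G')$ if and only if $R(F)$ is a face of $\mathcal G'$ for every facet $F$ of $\mathcal G$.

In words: if a source can influence $w$ while bypassing the parents of $w$ in $\mathcal G'$, then $w$ needs direct access to that source. All nodes that need the same source must share a confounder in $\mathcal G'$. The proof is in Appendix A.3.

The criterion depends neither on $N$ nor on the state spaces, and we write $\mathcal G\preceq\mathcal G'$ when it holds. Computing the reaches takes one graph search per facet and node, so the criterion can be checked in polynomial time.

### 3.3 Equivalence of mDAGs

We call $\mathcal G$ and $\mathcal G'$ *equivalent* if $\mathcal G\preceq\mathcal G'\preceq\mathcal G$, and write $[\mathcal G]$ for the class of $\mathcal G$.

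**Potential Siblings.** In the path-space setting, some bidirected edges can be added without changing the independence model. Here no face can be added. Since $F\subseteq R(F)$, Theorem 10 gives the following.

**Corollary 11.** If $\mathcal G\preceq\mathcal G'$, then $\mathcal B\subseteq\mathcal B'$. Equivalent mDAGs have the same faces.

**Potential Parents.** Directed edges can be redundant. A node $w$ does not need to see $v$ if it can recompute $v$ from its own inputs.

**Definition 12 (Essential and potential parents).** A node $z$ is *foreign* to $w$ if some facet contains $z$ but not $w$. A node $v$ is *informative* for $w$ if there is a directed path from a node foreign to $w$ to $v$ on which no node other than $v$ is a parent of $w$. We call $v\ne w$

a) an *essential parent* of $w$ if it is a parent of $w$ and is informative for $w$;

b) a *potential parent* of $w$ if it is a parent of $w$ or is not informative for $w$.

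Nodes foreign to $w$ are informative for $w$, and $w$ itself is not.

**Proposition 13.** Equivalent mDAGs have the same essential parents and the same potential parents.

Let $\check{\mathcal E}$ and $\hat{\mathcal E}$ be the sets of edges $v\to w$ with $v$ an essential, respectively potential, parent of $w$ in $\mathcal G$.

**Theorem 14 (Least equivalent mDAG).** An mDAG $\mathcal G'$ is equivalent to $\mathcal G$ if and only if

$$\mathcal B'=\mathcal B\qquad\text{and}\qquad\check{\mathcal E}\subseteq\mathcal E'\subseteq\hat{\mathcal E}.$$

In particular, $\check{\mathcal G}:=(V,\check{\mathcal E},\mathcal B)$ belongs to $[\mathcal G]$ and is a subgraph of every member.

In words: the class is obtained from its least element by adding potential parents in any way that creates no cycle. If every node is foreign to every other node, the class is a singleton. This covers all DAGs without confounders. The proofs are in Appendix A.4.

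For one environment, sufficient rules for adding an edge from a recomputable node are known (Henson et al., 2014; Evans, 2016). Theorem 14 shows that recomputation is the only cause of equivalence once there are two samples.

**Example.** Let $\mathcal G_1$ be the instrumental graph $z\to x\to y$ with facets $\{z\}$ and $\{x,y\}$. Let $\mathcal G_2$ have the additional edge $z\to y$. Both have the same relation $\rightsquigarrow$, so no separation distinguishes them.

In $\mathcal G_1$ both edges are essential, and the only other potential edge, $y\to x$, would create a cycle. Hence $[\mathcal G_1]=\{\mathcal G_1\}$. In $\mathcal G_2$ the edge $x\to y$ can be deleted or reversed. Its class has three members and, unlike the classes of Kempf et al. (2026), no greatest element.

Next, take a complete DAG on three nodes, with either three pairwise facets or one facet of size three. These two mDAGs have the same separations, and both generate every law of a single sample. By Corollary 11, their two-sample models differ.

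The least element also suffices for computing identifiable effects. Call a causal effect *identifiable in $\mathcal G$ at $P$* if all representations on $\mathcal G$ with constant $\theta$ and one-sample law $P$ agree on it.

**Corollary 15.** Consider a representation on $\mathcal G$ and an environment $\theta$. Every effect that is identifiable in $\mathcal G$ at $P_\theta$ is identifiable in $\check{\mathcal G}$ at $P_\theta$, with the same value.

The converse fails, as the graph $x\to y$ with facet $\{x,y\}$ shows.

### 3.4 Typical Identifiability

A particular law can belong to several inequivalent models, for instance if no mechanism varies. Such coincidences are exceptional in the topological sense that Boeken et al. (2024) use for faithfulness.

Say that a law in $\mathcal M_N(\mathcal G)$ *identifies* $\check{\mathcal G}$ if it lies outside the closure of $\mathcal M_N(\mathcal G')$ whenever $\mathcal G\not\preceq\mathcal G'$. The mDAGs compatible with such a law are exactly those with $\mathcal G\preceq\mathcal G'$. The $\preceq$-least among them form $[\mathcal G]$, so the law determines $\check{\mathcal G}$.

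**Theorem 16.** Let $\mathcal G$ be the latent projection of $\mathcal D$.

a) Give every node of $\mathcal D$ a finite state space with at least two points. Let $\theta_s$ be the conditional probability table of $s$, drawn from a prior $\pi_s$. In the weak topology, the priors $(\pi_s)_{s\in S}$ whose mixing measure identifies $\check{\mathcal G}$ form an open and dense set.

b) Let every $\mathcal X_v$ be infinite. In total variation, the laws that identify $\check{\mathcal G}$ form an open and dense subset of $\mathcal M_2(\mathcal G)$.

In both parts the competing models have unrestricted latent variables. The proof is in Appendix B.

### 3.5 Stable Confounders

One may assume instead that only the observed mechanisms vary. Let $\mathcal M^{st}_N(\mathcal G)$ consist of the laws with a *stable* representation, meaning that $\theta_F$ is constant whenever $|F|\ge2$.

**Theorem 17.** Let $2\le N\le\infty$. Then $\mathcal M^{st}_N(\mathcal G)\subseteq\mathcal M^{st}_N(\mathcal G')$ if and only if $\mathcal G\subseteq\mathcal G'$.

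Thus distinct mDAGs have distinct stable models. The mDAG is also all that observations and interventions on the observed nodes can reveal (Evans, 2016; Ansanelli et al., 2024). The proof is in Appendix C.

## 4 Conclusion

We characterized inclusion and equivalence for exchangeable models with independent mechanisms and arbitrary latent variables. The model determines the hypergraph of confounders and all essential edges. Together these form the least element of the class, which is the natural target for structure learning. Separations in the lifted graph determine only the asymmetric inducing walks, so methods restricted to them lose information.

Our identifiability statement is topological and gives no sample-size guarantee. For finite state spaces it uses the whole mixing measure. We do not treat cycles, or prior knowledge that only some confounders are stable. Turning (3) into an efficient learning procedure remains open.

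# Supplementary Material

## A Proofs

### A.1 Cited Results and the Latent Projection

**Fact 1** (Richardson and Spirtes, 2002, Theorems 4.2 and 4.18, with each bidirected edge replaced by a latent parent). Let $a\neq b$ be nodes of an ADMG and let $Z_0$ contain neither. No superset of $Z_0$ that omits $a,b$ m-separates them if and only if some collider path between them stays in $\mathrm{anc}(\{a,b\}\cup Z_0)$.

Moreover, join $a$ and $b$ whenever there is an inducing path between them, with an arrowhead at $b$ exactly if $b\notin\mathrm{anc}(a)$. The result is a maximal ancestral graph (MAG) with the same m-separations.

We may use walks in Fact 1, since cutting closed subwalks out of a collider walk between distinct nodes leaves a collider path.

**Fact 2** (Zhao et al., 2005). Two MAGs have the same m-separations if and only if they have the same minimal collider paths, regarded as node sequences. Single edges count as collider paths. Minimal means that no proper subsequence with the same endpoints is a collider path.

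**Fact 3** (Finner, 1992). Let $g_1,\dots,g_m$ be bounded nonnegative functions of finitely many independent random variables. If each variable is an argument of at most $k\ge1$ of the functions, then

$$\mathbb E\prod_j g_j^{1/k}\le\prod_j(\mathbb E g_j)^{1/k}.$$

We will also *regroup* sources. Suppose each node is a function of its parents and of finitely many independent sources, and the nodes using any one source lie in a face. Assign each source to such a face and combine the sources at each face into a tuple. This gives a representation (2).

*Proof of Lemma 4.* This is the argument of Evans (2016), applied to all samples at once. In (1), substitute the equations of the latent nodes into those of the observed nodes. The source of $s$ is then used only within the scope of $s$, and regrouping gives (2).

Conversely, assign each source at $F$ in (2) to a node of $\mathcal D$ whose scope contains $F$. Let the value of a latent node be the tuple of its parents' values and its assigned variables $(\theta_F,U_F^n)$. Every observed node then has access to all its arguments in (2). ∎

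### A.2 Proofs on Inducing Walks and Cross-Separation

Take a collider walk in $\tilde{\mathcal G}_N$ between $v_m$ and $w_n$, where $v\ne w$. Forget the indices and contract all edges between copies of one node. Every remaining edge keeps its arrowheads, so this *projection* is a collider walk between $v$ and $w$. If the original walk is into an endpoint, so is the projection. Ancestors project to ancestors.

*Proof of Proposition 6.* Apply Fact 1 with $Z_0=\{w_1\}$. We must show that $v\rightsquigarrow w$ exactly if a collider walk between $v_1$ and $w_2$ stays in $\mathrm{anc}(\{v_1,w_1,w_2\})$.

Given an inducing walk into $w$, take its first copy and append $w_1\leftrightarrow w_2$. Conversely, no child of $w_2$ lies in $\mathrm{anc}(\{v_1,w_1,w_2\})$, because directed edges stay within a copy and form no cycle. Hence any such collider walk is into $w_2$, and its projection gives $v\rightsquigarrow w$. ∎

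The next lemma is a form of the classical principle that inducing paths determine separation (Verma and Pearl, 1990).

**Lemma 18.** The following hold for ADMGs.

a) If $b\notin\mathrm{anc}(a)$, every inducing walk between $a$ and $b$ is into $b$.

b) If $a\rightsquigarrow b$ and $b\rightsquigarrow a$, some inducing walk is into both endpoints, and hence has only bidirected edges.

c) The relation $\rightsquigarrow$ determines all m-separations.

*Proof.* a) Suppose the walk ends with $c\leftarrow b$. Then $c\in\mathrm{anc}(\{a,b\})$, and $c\notin\mathrm{anc}(b)$ by acyclicity. Thus $b\in\mathrm{anc}(a)$.

b) By acyclicity and symmetry, assume $b\notin\mathrm{anc}(a)$. Apply a) to an inducing walk into $a$.

c) By a), two nodes are adjacent in the MAG of Fact 1 exactly if $\rightsquigarrow$ relates them in some direction. Call a path $a_0,\dots,a_k$ of the MAG a *chain* if $a_{i-1}\rightsquigarrow a_i$ and $a_{i+1}\rightsquigarrow a_i$ for $0<i<k$. Chains are determined by $\rightsquigarrow$. By a), every collider path of the MAG is a chain.

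Suppose a chain is not a collider path. Then some interior $a_i$ is an ancestor of $a_{i-1}$ or $a_{i+1}$. Using b), choose inducing walks from these two neighbors into $a_i$, each also into the neighbor if that neighbor is interior. Their concatenation is an inducing walk between $a_{i-1}$ and $a_{i+1}$ with the same end marks. So deleting $a_i$ leaves a chain.

Thus every chain contains a collider path with the same endpoints as a subsequence. Minimal chains and minimal collider paths therefore coincide, and Fact 2 applies. ∎

*Proof of Theorem 7.* The implication iii) ⇒ i) is immediate, and i) ⇒ ii) is Proposition 6. For ii) ⇒ iii), by Lemma 18c it suffices to express $\rightsquigarrow$ in $\tilde{\mathcal G}_N$ through $\rightsquigarrow$ in $\mathcal G$.

Copying and projecting show that $v_n\rightsquigarrow w_n$ exactly if $v\rightsquigarrow w$. Let $m\neq n$. Then $v_m\rightsquigarrow v_n$ always holds. For $v\ne w$, we claim that $v_m\rightsquigarrow w_n$ exactly if both $v\rightsquigarrow w$ and $w\rightsquigarrow v$.

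An inducing walk between $v_m$ and $w_n$ is into both by Lemma 18a, and so is its projection. Conversely, take the bidirected walk from Lemma 18b, and place its endpoints at $v_m$ and $w_n$. Place each interior node in copy $m$ if it is an ancestor of $v$, and in copy $n$ otherwise. The result is a bidirected inducing walk in $\tilde{\mathcal G}_N$. ∎

### A.3 Proofs on the Inclusion of Models

For a representation (2), define

$$D_w:=f_w\big(0,(\theta_F,U^1_F)_{F\ni w}\big),\qquad q_w:=\mathbb P(D_w\ne0\mid\theta).$$

By independence of the sources, $q_w$ is a function of $(\theta_F)_{F\ni w}$. On the event $\{X^1_{\mathrm{pa}(w)}=0\}$ we have $D_w=X^1_w$. In particular, $X^1=0$ implies $D_w=0$. Therefore

$$\ell_w(P_\theta)\le q_w\le r(P_\theta).\tag{4}$$

*Proof of Proposition 8.* By (4), $P_\theta\in A_k$ implies $q_w\in J_k$ for all $w\in W$. No face contains $W$, so each $\theta_F$ is an argument of at most $m-1$ of these $q_w$. Fact 3 for indicator functions and the inequality of arithmetic and geometric means give

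$$\nu(A_k)^{1-1/m}\le\prod_{w\in W}\mathbb P(q_w\in J_k)^{1/m}\le\frac1m\sum_{w\in W}\mathbb P(q_w\in J_k).$$

Sum over $k$ and use that the intervals are disjoint. ∎

**A test law.** Fix a face $F$ of $\mathcal G$. Let $\theta_F$ be a fair bit and let $U_F^n$ be a uniformly chosen node of $F$. Give every node additional private fair bits $\xi_v^n$. Set $X_v^n=1$ if

- $v\in F$, $\theta_F=1$ and $U_F^n=v$, or
- $\xi_v^n=1$ and some parent of $v$ has value $1$ in sample $n$.

Otherwise set $X_v^n=0$. If $\theta_F=0$, all variables vanish. If $\theta_F=1$, a sample has a law $Q$ with $Q(0)=0$. Hence

$$\mu_F:=\tfrac12\,\delta_0\otimes\delta_0+\tfrac12\,Q\otimes Q\ \in\ \mathcal M_2(\mathcal G).$$

Let $\gamma$ be a directed path starting in $F$, and let $1_\gamma$ be the indicator vector of its nodes. If $\theta_F=1$, $U_F^n$ is the first node of $\gamma$, and the private bits equal $1$ exactly on $\gamma$, then $X^n=1_\gamma$. Thus

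$$Q(1_\gamma)>0.\tag{5}$$

**Lemma 19.** In every representation of $\mu_F$, on any mDAG, $P_\theta$ equals $\delta_0$ or $Q$, each with probability $1/2$.

*Proof.* The two-sample law determines the first and second moments of $P_\theta$. The first moments show that $P_\theta$ is almost surely concentrated on $\{0,1\}^V$ and that $\mathbb E\,r(P_\theta)=1/2$. The second moments give

$$\mathbb E\big[r(P_\theta)(1-r(P_\theta))\big]=0,\qquad\mathbb E\big[(P_\theta(x)-Q(x)\,r(P_\theta))^2\big]=0\quad(x\ne0),$$

because both quadratic expressions vanish at $\delta_0$ and at $Q$. So almost surely $r(P_\theta)\in\{0,1\}$, and $P_\theta(x)=Q(x)r(P_\theta)$ for all $x\in\{0,1\}^V\setminus\{0\}$. ∎

*Proof of Theorem 10.* **Necessity.** Taking margins, inclusion for $N$ implies inclusion for two samples. Let $F$ be a facet of $\mathcal G$, and suppose that $W:=R(F)$ is not a face of $\mathcal G'$. Then $m:=|W|\ge2$.

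The law $\mu_F$ has a representation on $\mathcal G'$. By Lemma 19, its mixing measure gives mass $1/2$ to each of $\delta_0$ and $Q$. Form $\ell_w$ with the parents in $\mathcal G'$. For $w\in W$ there is a directed path in $\mathcal G$ from $F$ to $w$ that avoids $\mathrm{pa}'(w)$, so $\ell_w(Q)>0$ by (5).

Let $c:=\min_{w\in W}\ell_w(Q)$, $J_1:=(-1,c/2)$ and $J_2:=(c/2,2)$. Then $\delta_0\in A_1$ and $Q\in A_2$. Proposition 8 for $\mathcal G'$ yields $2^{1/m}\le1$, a contradiction.

**Sufficiency.** By monotonicity, $R(F)\in\mathcal B'$ for every $F\in\mathcal B$. Take a representation on $\mathcal G$ and fix $w$. Let $T_w$ be the set of nodes from which a directed path in $\mathcal G$ leads to $w$ and avoids $\mathrm{pa}'(w)$. Then $w\in T_w$, and every $\mathcal G$-parent of a node in $T_w$ lies in $T_w\cup\mathrm{pa}'(w)$.

Substitute the equations of $T_w$ into one another in topological order. This writes $X_w^n$ as a function, the same for all $n$, of $X^n_{\mathrm{pa}'(w)}$ and the variables $(\theta_F,U_F^n)$ with $F\cap T_w\ne\emptyset$. The last condition says that $w\in R(F)$.

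Doing this for every $w$ gives equations along $\mathcal G'$ that $X^n$ satisfies. As $\mathcal G'$ is acyclic, $X^n$ is their only solution. The source at $F$ is used only within the face $R(F)$, so regrouping gives a representation on $\mathcal G'$. ∎

### A.4 Proofs on the Least Equivalent mDAG

By Corollary 11 we may assume $\mathcal B=\mathcal B'$. For a facet $F$, the set $R(F)\supseteq F$ is then a face exactly if it equals $F$. Hence $\mathcal G\preceq\mathcal G'$ is equivalent to the following condition.

$(\ast)$ For every $w$, each directed path in $\mathcal G$ from a node foreign to $w$ to $w$ contains a node of $\mathrm{pa}'(w)$.

*Proof of Proposition 13.* Let $\mathcal G,\mathcal G'$ be equivalent. Let the path $u_0\to\dots\to u_k=v$ show that $v$ is informative for $w$ in $\mathcal G$. Choose a facet $F$ with $u_0\in F$ and $w\notin F$. By starting at the last node of the path that lies in $F$, we may assume $u_1,\dots,u_k\notin F$.

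Then $u_0$ is foreign to each $u_j$ with $j\ge1$. By $(\ast)$, this $u_j$ has a $\mathcal G'$-parent among $u_0,\dots,u_{j-1}$. By induction, $\mathcal G'$ contains a directed path $\gamma_j$ from $u_0$ to $u_j$ within $\{u_0,\dots,u_j\}$, for every $0\le j\le k$.

Suppose $u_j\in\mathrm{pa}'(w)$. Extend $\gamma_j$ by $u_j\to w$ and apply $(\ast)$ with the graphs exchanged. Some $u_i$ with $i\le j$ must lie in $\mathrm{pa}(w)$. By the choice of the path, this forces $i=j=k$.

There are two consequences. First, none of $u_0,\dots,u_{k-1}$ lies in $\mathrm{pa}'(w)$, so $\gamma_k$ shows that $v$ is informative for $w$ in $\mathcal G'$. Second, $v\in\mathrm{pa}'(w)$ implies $v\in\mathrm{pa}(w)$.

By symmetry, both graphs have the same informative nodes for $w$, and the same parents of $w$ among them. These data determine the essential and potential parents. ∎

*Proof of Theorem 14.* Essential parents are parents, and parents are potential parents. So necessity follows from Corollary 11 and Proposition 13.

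For sufficiency, let $\mathcal B'=\mathcal B$ and $\check{\mathcal E}\subseteq\mathcal E'\subseteq\hat{\mathcal E}$. Below, parents and informative nodes refer to $\mathcal G$.

A directed path in $\mathcal G$ from a node foreign to $w$ to $w$ contains a parent of $w$. The first such parent is essential, so it lies in $\mathrm{pa}'(w)$. By $(\ast)$, $\mathcal G\preceq\mathcal G'$.

For the reverse relation, suppose a directed path in $\mathcal G'$ leads from a node foreign to $w$ to $w$ and avoids $\mathrm{pa}(w)$. Its first node is informative for $w$ and its last node is not. So it has an edge $u\to v$ with $u$ informative and $v$ not informative for $w$.

Let the path $\gamma$ in $\mathcal G$ show that $u$ is informative, and let $z$ be its first node. Since $u\notin\mathrm{pa}(w)$, all of $\gamma$ avoids $\mathrm{pa}(w)$. Since $v$ is not foreign to $w$, every facet containing $v$ contains $w$. Hence $z$ is also foreign to $v$.

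As $u\to v$ lies in $\hat{\mathcal E}$, the node $u$ is a parent of $v$ or is not informative for $v$. In both cases $\gamma$ contains a parent $p$ of $v$. Following $\gamma$ up to $p$ and then $p\to v$ shows that $v$ is informative for $w$, a contradiction. Thus $\mathcal G'\preceq\mathcal G$. ∎

*Proof of Corollary 15.* Hold $\theta$ fixed and apply the sufficiency construction of Theorem 10 to $\mathcal G\preceq\check{\mathcal G}$. This gives a representation of $P_\theta$ on $\check{\mathcal G}$ with constant mechanisms. Every such representation is also one on $\mathcal G\supseteq\check{\mathcal G}$, and therefore has the identified value of the effect. ∎

## B Proof of Typical Identifiability

There are finitely many mDAGs on $V$. It therefore suffices to treat one $\mathcal G'$ with $\mathcal G\not\preceq\mathcal G'$ and to intersect the resulting open dense sets.

Fix a facet $F$ of $\mathcal G$ for which $W:=R(F)$ is not a face of $\mathcal G'$, and put $m:=|W|\ge2$. For $w\in W$, fix a directed path $\gamma_w$ in $\mathcal G$ from $F$ to $w$ that avoids $\mathrm{pa}'(w)$. The functions $\ell_w$ refer to $\mathcal G'$.

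*Proof of Theorem 16a.* The map $\theta\mapsto P_\theta$ is polynomial on a compact set. Hence the mixing measure $\nu_\pi$ depends continuously on $\pi$, and the priors with $\nu_\pi$ outside the closure of $\mathcal M_\infty(\mathcal G')$ form an open set.

For density, choose a node $s$ of $\mathcal D$ with scope $F$, and name two states of every node $0$ and $1$. Let $\tau_s^t$ be the table under which $X_s$ is Bernoulli$(t)$, whatever its parents are. For $u\ne s$, let $\tau_u$ produce a fair bit if some parent equals $1$, and $0$ otherwise. Let $P_t$ be the resulting observed law.

If $X_s=0$, all variables vanish. Each $\gamma_w$ expands to a directed path in $\mathcal D$ from $s$ to $w$ with the same observed nodes. With probability at least $2^{-|S|}t$, exactly the nodes on this path equal $1$. Hence

$$2^{-|S|}t\le\ell_w(P_t)\le r(P_t)\le t\qquad(w\in W).$$

Put $t_k:=2^{-(|S|+2)k}$ and $J_k:=(2t_{k+1},2t_k)$ for $k\ge1$. These intervals are disjoint, and $P_{t_k}\in A_k$.

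Given $\pi$ and $\varepsilon\in(0,1)$, define

$$\pi'_s:=(1-\varepsilon)\pi_s+\frac\varepsilon K\sum_{k=1}^K\delta_{\tau_s^{t_k}},\qquad\pi'_u:=(1-\varepsilon)\pi_u+\varepsilon\,\delta_{\tau_u}\quad(u\ne s).$$

Each prior has moved by at most $\varepsilon$ in total variation. Moreover, $\nu_{\pi'}(A_k)\ge\varepsilon^{|S|}/K$. The left side of (3) is thus at least $\varepsilon^{|S|}K^{1/m}$, which exceeds $1$ for large $K$.

The sets $A_k$ are open, so the left side of (3) is lower semicontinuous in $\nu$. Hence (3) holds on the closure of $\mathcal M_\infty(\mathcal G')$, and $\nu_{\pi'}$ lies outside that closure. ∎

*Proof of Theorem 16b.* Openness holds by definition. For density, fix a representation on $\mathcal G$ and $\varepsilon\in(0,1)$.

**Perturbation.** In each $\mathcal X_v$, choose distinct points named $a_0,a_1,\dots$, such that with probability at least $1-\varepsilon$ none of them occurs in the two samples. A sufficiently late tail of any sequence of distinct points will do. Modify each $f_v$ to return some other point whenever it would return one of these.

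Give each node a private switch, drawn once per environment, that is on with probability $\varepsilon$. Add to the source at $F$ a label $\kappa$, uniform on $\{1,\dots,K\}$ and drawn once per environment, and a uniform node of $F$ drawn for each sample. A node whose switch is on ignores $f_v$ and acts as follows.

- If it is the selected node of $F$, it returns $a_\kappa$.
- Otherwise it tosses a private fair coin. On tails it returns $a_0$. On heads it returns $a_j$, where $j$ is the largest index shown by a parent, or $0$ if there is none.

The resulting law $\mu\in\mathcal M_2(\mathcal G)$ is within $(|V|+1)\varepsilon$ of the original one.

Let $x^{w,k}$ equal $a_k$ on $\gamma_w$ and $a_0$ elsewhere. Let $\Omega_k$ be the event that all switches are on and $\kappa=k$. On $\Omega_k$ a sample has the law $Q$ of Appendix A.3, with $0,1$ renamed $a_0,a_k$. Off $\Omega_k$ the value $x^{w,k}$ cannot occur. Hence

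$$P_\theta(x^{w,k})=c_w1_{\Omega_k},\qquad c_w:=Q(1_{\gamma_w})>0,\qquad\mathbb P(\Omega_k)=\varepsilon^{|V|}/K.\tag{6}$$

**A two-sample inequality.** Put $c:=\min_wc_w$, which does not depend on $K$, and fix $w_0\in W$. For an arbitrary representation, define $Y_{w,k}:=(c/c_w)P_\theta(x^{w,k})$ and

$$\beta_k:=\Big(\|Y_{w_0,k}\|_2-\sum_{w\in W}\|Y_{w,k}-Y_{w_0,k}\|_2\Big)_+ .$$

The squared norms are linear combinations of two-sample probabilities. So $\beta_k$ is a continuous function of the two-sample law. The triangle inequality gives $\beta_k\le\|\min_wY_{w,k}\|_2$.

Now take a representation on $\mathcal G'$. Let $q_{w,k}$ be the probability, given $\theta$, that $f_w$ returns $a_k$ when all its parents are set to $a_0$. As in (4), $Y_{w,k}\le q_{w,k}$, and $q_{w,k}$ depends only on the mechanisms at faces containing $w$. Also $\sum_kq_{w,k}\le1$. Since $m/(m-1)\le2$, Fact 3 gives

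$$\beta_k^2\le\mathbb E\min_wq_{w,k}^2\le\mathbb E\prod_{w\in W}q_{w,k}^{1/(m-1)}\le\prod_{w\in W}(\mathbb Eq_{w,k})^{1/(m-1)}.$$

It follows that

$$\sum_{k=1}^K\beta_k^{2-2/m}\le\sum_{k=1}^K\frac1m\sum_{w\in W}\mathbb Eq_{w,k}\le1.$$

By continuity, this bound holds on the closure of $\mathcal M_2(\mathcal G')$. For $\mu$, however, (6) gives $\beta_k^2=c^2\varepsilon^{|V|}/K$. The left side is then at least $c^2\varepsilon^{|V|}K^{1/m}$, which exceeds $1$ for large $K$. ∎

## C Proof for Stable Confounders

*Proof of Theorem 17.* If $\mathcal G\subseteq\mathcal G'$, the inclusion is clear. Conversely, assume inclusion. By taking margins we may assume $N=2$. In a stable representation, $q_v$ depends only on $\theta_{\{v\}}$, so the variables $q_v$ are independent.

**Edges.** Suppose $v\to w$ lies in $\mathcal G$ but not in $\mathcal G'$. The test law $\mu_{\{v\}}$ is stable on $\mathcal G$, so it has a stable representation on $\mathcal G'$. Apply (5) to the trivial path at $v$ and to $v\to w$. With parents taken in $\mathcal G'$, this gives $\ell_v(Q)>0$ and $\ell_w(Q)>0$.

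By (4) and Lemma 19, the events $\{q_v>0\}$ and $\{q_w>0\}$ both agree almost surely with $\{P_\theta=Q\}$. This event has probability $1/2$, which contradicts independence.

**Faces.** Here the varying mechanisms play the role of the interventions in Ansanelli et al. (2024). Suppose $F=\{v_1,\dots,v_m\}$ is a face of $\mathcal G$ but not of $\mathcal G'$, so $m\ge2$. List its nodes in a topological order of $\mathcal G'$.

Let $U_F^n$ be a fair bit. Let $T_1,\dots,T_{m-1}$ be private fair bits of $v_1,\dots,v_{m-1}$, drawn once per environment, and let $T_m:=1$. Set $X^n_{v_i}:=T_iU_F^n$, and let all other variables vanish. This is a stable representation on $\mathcal G$. Its environment laws are

$$\tfrac12\delta_0+\tfrac12\delta_{x(T)},\tag{7}$$

where $x(T)\neq0$ equals $T$ on $F$ and $0$ elsewhere.

Take a stable representation of the same two-sample law on $\mathcal G'$. Its first and second moments show that, almost surely, $P_\theta$ is concentrated on $0$ and the points $x(T)$, that $P_\theta(0)=1/2$, and that $P_\theta(x)P_\theta(x')=0$ for distinct nonzero $x,x'$. Hence $P_\theta$ has the form (7) for some $T=T(\theta)$. By the first moments, $T$ has the same law as before.

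For each $i$, the event $T_1=\dots=T_{i-1}=0$, $T_i=1$ has positive probability. On it, all $\mathcal G'$-parents of $v_i$ vanish almost surely, so $q_{v_i}=1/2$. By independence, with positive probability $q_{v_i}=1/2$ for all $i$ at once.

For such $\theta$, apply Fact 3 to the noise variables of the first sample. No face of $\mathcal G'$ contains $F$, so

$$\tfrac12=P_\theta(0)\le\mathbb P(D_{v_1}=\dots=D_{v_m}=0\mid\theta)\le\big(\tfrac12\big)^{m/(m-1)}<\tfrac12 .$$

This contradiction shows $\mathcal B\subseteq\mathcal B'$. ∎
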